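\documentclass[notitlepage]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eb}{\bar{\mathbf{e}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}

\begin{document}

\title{A Short Complexity Proof for Parabolic Target-Space Algorithms
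for Monotone Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
In this paper, we give a short elementary proof of the complexity theorem of
E.-Nagy, Ill\'es, Nesterov and Rig\'o \cite{LCP} for their two parabolic
target-space interior-point algorithms for monotone linear complementarity
problems. One discriminant inequality controls the corrector and both
predictors, and no theory of self-concordant functions is needed. For the same
algorithms and parameters, the factor $4\sqrt n$ in the iteration bound becomes
$3\sqrt n+1$, and the bound on the number of corrector steps per iteration
drops from $24$ to $3$. We also recover the local quadratic convergence of the
auto-correcting method, with a smaller constant.

\section{Introduction}

Monotone linear complementarity problems (LCPs) include the optimality
conditions of linear programming (LP) and of convex quadratic programming. We
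refer to Cottle et al.\ \cite{CPS} for their theory, and to Kojima et al.\
\cite{KMNY} for polynomial interior-point algorithms (IPAs). The classical
path-following IPAs have to be started close to the central path.

Nesterov \cite{DAM} removed this requirement for LP by letting the target move
in a parabolic target space (PTS). E.-Nagy, Ill\'es, Nesterov and Rig\'o
extended the approach to weighted monotone LCPs \cite{ParLCP}, and they found a
cheaper predictor for LP, the universal tangent direction \cite{UTD}. Its
auto-correcting variant is due to Nesterov \cite{Loc}. Both predictors were
carried over to monotone LCPs in \cite{LCP}. The main result there
(Theorem~4.13) is that either method reaches accuracy $\varepsilon$ within
$\lceil 4\sqrt n\ln(\mu^*/\varepsilon)\rceil$ iterations, where $\mu^*$ depends
only on the starting point. Its proof, the only one known to us, passes through
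twelve auxiliary statements. It treats the corrector as a damped Newton step
for a self-concordant function, and it treats the predictors by comparing the
iterate with the exact minimizer of the barrier. A later extension of the PTS
approach to symmetric cones \cite{Multi} has a different predictor and also
rests on self-concordance.

In this paper, we derive that theorem from the following observation. Along any
line, the residual $x_is_i-v_i^2$ of the method is a polynomial of degree at
most two, and it is nonpositive where $x_i$ vanishes. Hence its discriminant is
nonnegative, which bounds the second-order term by the first-order one. The
first-order term is prescribed by the search direction. This gives an explicit
coordinate-wise estimate for all three directions at once. For the corrector,
it shows that the full step is feasible and roughly squares the proximity
measure. For the predictors, it leaves one explicit step length to be checked.
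The proof consists of four short lemmas and uses no outside result on IPAs. In
Section~\ref{sec:local}, which is not needed for the complexity bound, we also
reprove the local convergence theorem of \cite{LCP}.

The algorithms, the proximity measures and the merit function are taken from
\cite{DAM,UTD,Loc,LCP}. Parts (ii) and (iii) of Lemma~\ref{lem:prox}, the
expansion (\ref{eq:exp}) and the idea of the test (\ref{eq:test}) also come
from these papers; we prove them again below. The discriminant inequality is
the classical reverse Cauchy--Schwarz inequality for the hyperbolic form
$xs-v^2$, see G\aa rding \cite{Gar}, and see G\"uler \cite{Gul} for the role of
such forms in IPAs. Bounding a second-order term through its positive
coordinates is a standard device \cite{MTY}, and so is the analysis of full
Newton steps \cite{RTV}. Our contribution is to apply these devices to the
lifted residuals instead of the products $x_is_i$, and to show that full
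corrector steps work in the entire outer neighbourhood.

We keep the notation of \cite{LCP} where possible. Vectors are boldface, and
their products, quotients, powers and inequalities are taken coordinate by
coordinate. The all-one vectors of $\mathbb{R}^n$ and $\mathbb{R}^{n+1}$ are
$\be$ and $\eb$, and the coordinates of $\mathbb{R}^{n+1}$ are numbered from
$0$ to $n$. We write $\|\cdot\|$ for the Euclidean norm,
$X=\mathrm{diag}(\bx)$, $S=\mathrm{diag}(\bs)$, and
\[
\omega_*(t)=-t-\ln(1-t)=\sum_{k\ge2}\frac{t^k}{k},\qquad 0\le t<1 .
\]

\section{Parabolic target space}

Let $\bq\in\mathbb{R}^n$, and let $M\in\mathbb{R}^{n\times n}$ be positive
semidefinite, not necessarily symmetric. The problem is to solve
\begin{equation}\label{eq:LCP}\tag{$LCP$}
-M\bx+\bs=\bq,\qquad \bx,\bs\ge\bo,\qquad \bx\bs=\bo .
\end{equation}
Let $\mathcal F$ be the set of pairs $(\bx,\bs)$ satisfying the first two
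conditions, and let $\mathcal F^+$ consist of those with $\bx,\bs>\bo$. We
assume that $\mathcal F^+\neq\emptyset$.

A \emph{target} is a vector $\bw=(v_0,\bv)\in\mathbb{R}^{n+1}$ with
$v_0>\|\bv\|^2$. The \emph{residuals} of a point $\bz=(\bx,\bs,\bw)$ are
\[
r_0=v_0-\bx^T\bs,\qquad r_i=x_is_i-v_i^2,\quad i=1,\dots,n,
\]
and the algorithms work in the set
$\mathcal F_z^+=\{\bz:(\bx,\bs)\in\mathcal F^+,\ \br>\bo\}$. We omit the
arguments $\bz$ and $\bw$ when they refer to the current point. Put
\[
\rho=\frac{v_0-\|\bv\|^2}{n+1},\qquad m=\frac{\|\bv\|^2}{n+1},\qquad
\bd=\br-\rho\eb,\qquad \bu=\frac{\br}{\rho}.
\]
The number $\rho$ is the mean of the residuals, so $\eb^T\bd=0$ and
$\eb^T\bu=n+1$. Progress is measured by the merit function
\[
\mu^*(\bw)=\frac{v_0^2}{v_0-\|\bv\|^2}=\frac{v_0^2}{(n+1)\rho}\ \ge\ v_0 .
\]

The following quantities measure how far the residuals are from being equal:
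\[
\zeta_0^2=\sum_{i=0}^n\frac{(u_i-1)^2}{u_i},\qquad
\zeta_1=\Big\|\frac1{\bu}-\eb\Big\|,\qquad
\zeta_2=\|\bu-\eb\|=\frac{\|\bd\|}{\rho},\qquad
\delta=\frac{\zeta_0^2}{\zeta_1},
\]
with $\delta=0$ if $\bu=\eb$. The \emph{functional proximity measure} is
\begin{equation}\label{eq:Psi}
\Psi=-\sum_{i=0}^n\ln u_i=\sum_{i=0}^n\psi(u_i),
\qquad \psi(t)=t-1-\ln t\ \ge\ 0 .
\end{equation}
The inner and the outer neighbourhood are
\[
\mathcal N_\delta(\beta)=\{\bz\in\mathcal F_z^+:\delta(\bz)\le\beta\},\qquad
\mathcal N_\Psi(\tau)=\{\bz\in\mathcal F_z^+:\Psi(\bz)\le\tau\}.
\]

\section{Interior-point algorithms based on the two predictor directions}

Every pair $(\bx,\bs)\in\mathcal F^+$ can serve as a starting point. With
$\xi=\min_i x_is_i$, the target $v_0=\bx^T\bs+\xi$,
$\bv=\sqrt{\bx\bs-\xi\be}$ gives $\br=\xi\eb$, and so $\delta=0$.

The directions of \cite{LCP} are built from the two vectors
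\[
\ba_{ut}=(m-\rho)\be-2\bv^2,\qquad \ba_c=\rho\be-\bx\bs+\bv^2 .
\]
To treat them together, we use two switches $\eta,\lambda\in\{0,1\}$. We solve
\begin{equation}\label{eq:dir}
\Delta\bs=M\Delta\bx,\qquad
S\Delta\bx+X\Delta\bs=\ba:=\eta\,\ba_{ut}+\lambda\,\ba_c ,
\end{equation}
which has a unique solution because $X^{-1}S+M$ is positive definite. Then we
move along the line
\[
\bz(\alpha)=\big(\bx+\alpha\Delta\bx,\ \bs+\alpha\Delta\bs,\
(1-\eta\alpha)\bw\big).
\]
Three cases are used:
\begin{itemize}
\item $(\eta,\lambda)=(0,1)$ is the {\sc corrector} direction;
\item $(\eta,\lambda)=(1,0)$ is the {\sc universal tangent} direction, the
predictor of the UTD IPA;
\item $(\eta,\lambda)=(1,1)$ is the {\sc auto-corrector} direction, the
predictor of the AC IPA.
\end{itemize}

\begin{algorithm}[ht]
\caption{The UTD IPA and the AC IPA of \cite{LCP}}\label{alg}
\begin{algorithmic}
\REQUIRE $\varepsilon>0$, $\beta\in(0,\frac13)$,
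$\gamma=\frac{\beta}{1-\beta}$, $\tau=\omega_*(2\gamma)$, and
$\bz=\bz^{(0)}\in\mathcal N_\delta(\beta)$.
\WHILE{$v_0>\varepsilon$}
\STATE Solve (\ref{eq:dir}) for the predictor direction.
\STATE $\alpha_p:=\sup\{\alpha\in[0,1]:\bz(\alpha)\in\mathcal N_\Psi(\tau)\}$;
\quad $\bz:=\bz(\alpha_p)$.
\WHILE{$\bz\notin\mathcal N_\delta(\beta)$}
\STATE Solve (\ref{eq:dir}) for the corrector direction.
\STATE $\alpha_c:=\argmin\{\Psi(\bz(\alpha)):\alpha\in[0,1],\
\bz(\alpha)\in\mathcal F_z^+\}$; \quad $\bz:=\bz(\alpha_c)$.
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass of the outer loop of Algorithm~\ref{alg}. In
\cite{LCP}, the corrector minimizes the barrier
$-\sum_i\ln r_i=\Psi-(n+1)\ln\rho$. This is the same rule, since the corrector
does not change $\rho$.

By (\ref{eq:Psi}), on $\mathcal N_\Psi(\tau)$ the vector $\bu$ stays in a
compact subset of the open positive orthant. Thus $\mathcal N_\Psi(\tau)$
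contains all its limit points with $\rho>0$. It follows that $\alpha_c$ exists,
and that the supremum $\alpha_p$ is attained if it is less than one. If
$\alpha_p=1$, then passing to the limit in $\bx^T\bs<v_0$ shows that $\bz(1)$
gives an exact solution of (\ref{eq:LCP}). In that case the algorithm stops
at once.

\section{Complexity analysis}

We begin by comparing the proximity measures.

\begin{lemma}\label{lem:prox}
Let $\bz\in\mathcal F_z^+$, $\beta\in(0,1)$ and
$\gamma=\frac{\beta}{1-\beta}$.
\begin{itemize}
\item[(i)] We have $\delta\le\zeta_2$, and
$\zeta_j^2/(1+\zeta_j)\le\zeta_0^2$ for $j=1,2$.
\item[(ii)] If $\delta\le\beta$, then $\zeta_1\le\gamma$ and
$\zeta_2\le\gamma$.
\item[(iii)] If $\zeta_2<1$, then $\Psi\le\omega_*(\zeta_2)$.
\item[(iv)] If $\Psi\le\omega_*(\frac23)$, then $\zeta_0^2\le4\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Schwarz inequality,
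$\zeta_0^2=\sum_i(u_i-1)(1-1/u_i)\le\zeta_2\zeta_1$. The bound for $j=2$
follows from $u_i\le1+\zeta_2$. Replacing $\bu$ by $1/\bu$ preserves $\zeta_0$
and gives the bound for $j=1$.

(ii) From $\zeta_1^2/(1+\zeta_1)\le\zeta_0^2\le\beta\zeta_1$ we get
$\zeta_1\le\gamma$. Then
$\zeta_2^2/(1+\zeta_2)\le\beta\gamma=\gamma^2/(1+\gamma)$, and the function
$t^2/(1+t)$ is increasing for $t\ge0$.

(iii) Expanding the logarithms in (\ref{eq:Psi}), we obtain
$\Psi=\sum_{k\ge2}\frac1k\sum_i(1-u_i)^k\le\sum_{k\ge2}\frac1k\zeta_2^k$.

(iv) Since $\psi(u_i)\le\omega_*(\frac23)=\psi(\frac13)$, every $u_i$ is at
least $\frac13$. The function $4\psi(t)-(t-1)^2/t$ has derivative
$(t-1)(3t-1)/t^2$. So its minimum over $[\frac13,\infty)$ is attained at $t=1$
and equals zero. It remains to sum over $t=u_0,\dots,u_n$.
\end{proof}

Let $\br(\alpha)$, $\rho(\alpha)$ and $\bd(\alpha)$ denote the values at
$\bz(\alpha)$. Since $v_0=(n+1)(\rho+m)$, we have
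\begin{equation}\label{eq:rho}
\rho(\alpha)=(1-\eta\alpha)(\rho+\eta\alpha m)
=\rho+\alpha\eta(m-\rho)-\alpha^2\eta m .
\end{equation}
The affine constraint holds along the whole line, and neither $x_i$ nor $s_i$
can vanish while $r_i$ is positive. Therefore, for $\bz\in\mathcal F_z^+$,
\begin{equation}\label{eq:feas}
\br(\alpha)>\bo\ \text{ for all }\alpha\in[0,\bar\alpha]
\quad\Longrightarrow\quad \bz(\bar\alpha)\in\mathcal F_z^+ .
\end{equation}

The second-order term of a step is the vector $\bg$ with coordinates
\begin{equation}\label{eq:g}
g_0=\eta m-\Delta\bx^T\Delta\bs,\qquad
g_i=\eta m+\Delta x_i\Delta s_i-\eta v_i^2,\quad i=1,\dots,n .
\end{equation}
Let $G$ be the sum of its positive coordinates. As $\eb^T\bg=0$, the negative
coordinates add up to $-G$. Hence
\begin{equation}\label{eq:G}
\|\bg\|_\infty\le G,\qquad \|\bg\|\le\sqrt2\,G .
\end{equation}
So we only need upper bounds on the $g_i$. They are given by the next lemma,
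which is the key to the analysis.

\begin{lemma}\label{lem:step}
Let $\bz\in\mathcal F_z^+$. For each of the three directions,
\begin{equation}\label{eq:exp}
\bd(\alpha)=(1-\lambda\alpha)\,\bd+\alpha^2\bg ,
\end{equation}
and, with $b_i=\eta(m-\rho)-\lambda d_i$,
\begin{equation}\label{eq:key}
g_i\le\eta m+\frac{b_i^2}{4r_i},\qquad i=0,\dots,n .
\end{equation}
\end{lemma}

\begin{proof}
Let $i\ge1$. By (\ref{eq:dir}) we have $a_i+2\eta v_i^2=b_i$, so
\begin{equation}\label{eq:ri}
r_i(\alpha)=(x_i+\alpha\Delta x_i)(s_i+\alpha\Delta s_i)-(1-\eta\alpha)^2v_i^2
=r_i+\alpha b_i+\alpha^2(g_i-\eta m).
\end{equation}
Subtracting (\ref{eq:rho}) gives coordinate $i$ of (\ref{eq:exp}). Coordinate
$0$ follows, because both sides of (\ref{eq:exp}) have zero sum.

Inequality (\ref{eq:key}) is trivial if $g_i\le\eta m$. This covers $i=0$,
since $\Delta\bx^T\Delta\bs=\Delta\bx^TM\Delta\bx\ge0$. If $i\ge1$ and
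$g_i>\eta m$, then $\Delta x_i\neq0$. The quadratic (\ref{eq:ri}) is positive
at $\alpha=0$ and nonpositive at $\alpha=-x_i/\Delta x_i$. Thus it has a real
root, which means that $b_i^2\ge4r_i(g_i-\eta m)$.
\end{proof}

\subsection{Corrector stage}

The line search does at least as well as the full step, so we analyze only the
latter.

\begin{lemma}\label{lem:corr}
Let $\tau=\omega_*(\frac23)$ and $\bz\in\mathcal N_\Psi(\tau)$. Then a
corrector step satisfies
\begin{equation}\label{eq:quad}
\Psi(\bz(\alpha_c))\le\frac{\Psi(\bz)^2}{1-\Psi(\bz)^2},
\end{equation}
and at most three corrector steps lead from $\bz$ into
$\mathcal N_\delta(\frac14)$.
\end{lemma}

\begin{proof}
Here $\eta=0$ and $b_i=-d_i$. By (\ref{eq:key}) and
Lemma~\ref{lem:prox}(iv),
\[
\frac G\rho\ \le\ \sum_{i=0}^n\frac{d_i^2}{4\rho r_i}
\ =\ \frac{\zeta_0^2}{4}\ \le\ \Psi\ \le\ \ln3-\frac23\ <\ \frac1{\sqrt5}.
\]
By (\ref{eq:exp}) and (\ref{eq:G}), the vector
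$\br(\alpha)=(1-\alpha)\br+\alpha(\rho\eb+\alpha\bg)$ is therefore positive for
$\alpha\in[0,1]$. So $\bz(1)\in\mathcal F_z^+$ by (\ref{eq:feas}). We apply the
Weierstrass inequality $\prod(1+t_i)\ge1+\sum t_i$, valid for numbers
$t_i\ge-1$ of the same sign, separately to the positive and the negative
coordinates of $\bg/\rho$:
\[
\exp\big(-\Psi(\bz(1))\big)=\prod_{i=0}^n\Big(1+\frac{g_i}\rho\Big)
\ \ge\ \Big(1+\frac G\rho\Big)\Big(1-\frac G\rho\Big)\ \ge\ 1-\Psi^2 .
\]
Since $-\ln(1-t)\le t/(1-t)$, this proves (\ref{eq:quad}).

Starting from $\Psi^2<\frac15$, inequality (\ref{eq:quad}) bounds the next
three values of $\Psi$ by $\frac14$, $\frac1{15}$ and $\frac1{224}$, all of
which are below $\tau$. After a third step, Lemma~\ref{lem:prox}(i) and (iv)
give $\zeta_2^2/(1+\zeta_2)\le\frac4{224}<\frac1{20}$. Hence
$\delta\le\zeta_2<\frac14$.
\end{proof}

\subsection{Predictor step}

Now $\eta=1$. For any $\beta\in(0,\frac13)$, a trial step
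$\bar\alpha\in[0,1)$ can be tested as follows:
\begin{equation}\label{eq:test}
\|\bd(\alpha)\|\le2\gamma(1-\alpha)\rho\ \text{ for all }
\alpha\in[0,\bar\alpha]\quad\Longrightarrow\quad\alpha_p\ge\bar\alpha .
\end{equation}
Indeed, $(1-\alpha)\rho\le\rho(\alpha)$ by (\ref{eq:rho}), and $2\gamma<1$. So
$\br(\alpha)=\rho(\alpha)\eb+\bd(\alpha)$ stays positive, and
$\bz(\bar\alpha)\in\mathcal F_z^+$ by (\ref{eq:feas}). Moreover,
$\zeta_2(\bz(\bar\alpha))\le2\gamma$, and Lemma~\ref{lem:prox}(iii) yields
$\Psi(\bz(\bar\alpha))\le\omega_*(2\gamma)=\tau$.

\begin{lemma}\label{lem:pred}
Let $\beta=\frac14$ and $\bz\in\mathcal N_\delta(\beta)$. Then, for both
predictor directions,
\[
\alpha_p\ \ge\ \bar\alpha:=\frac1{3\sqrt n}\cdot\frac{\rho}{\rho+m}.
\]
\end{lemma}

\begin{proof}
Here $\gamma=\frac13$. Lemma~\ref{lem:prox}(ii) gives $\|\bd\|\le\rho/3$, and
it shows that $r_i/\rho$ and $\rho/r_i$ are both at most $\frac43$. For the UTD
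IPA we have $b_i=m-\rho$, and for the AC IPA we have $b_i=m-r_i$. So
(\ref{eq:key}) reads
\[
g_i\le m+\frac{(m-\rho)^2}{4r_i}\qquad\text{and}\qquad
g_i\le\frac{m^2}{4r_i}+\frac m2+\frac{r_i}4 ,
\]
respectively. Each right-hand side is a nonnegative combination of $1/r_i$, $1$
and $r_i$, and it equals $(\rho+m)^2/(4\rho)$ when $r_i=\rho$. Hence
$g_i\le(\rho+m)^2/(3\rho)$ in both cases. At most $n$ coordinates of $\bg$ are
positive, so (\ref{eq:G}) gives
\[
\bar\alpha^2\|\bg\|\ \le\ \bar\alpha^2\sqrt2\,n\,\frac{(\rho+m)^2}{3\rho}
\ =\ \frac{\sqrt2}{27}\,\rho\ <\ \frac\rho9 .
\]
As $\bar\alpha\le\frac13$, for all $\alpha\in[0,\bar\alpha]$ we get from
(\ref{eq:exp}) that
\[
\|\bd(\alpha)\|\ \le\ \frac\rho3+\frac\rho9\ =\ \frac49\,\rho
\ \le\ \frac23(1-\alpha)\rho .
\]
This is the hypothesis of (\ref{eq:test}).
\end{proof}

We can now prove the main theorem. We may assume $\varepsilon<v_0^{(0)}$, as
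otherwise no iteration is performed.

\begin{theorem}\label{thm:main}
Let $\beta=\frac14$, $\tau=\omega_*(\frac23)$,
$\bz^{(0)}\in\mathcal N_\delta(\beta)$ and $0<\varepsilon<v_0^{(0)}$. Then the
UTD IPA and the AC IPA both return a pair $(\bx,\bs)\in\mathcal F$ with
$\bx^T\bs\le\varepsilon$ within
\[
\left\lceil(3\sqrt n+1)\ln\frac{\mu^*(\bw^{(0)})}{\varepsilon}\right\rceil
\ \le\
\left\lceil4\sqrt n\,\ln\frac{\mu^*(\bw^{(0)})}{\varepsilon}\right\rceil
\]
iterations. Each iteration consists of one predictor step and at most three
corrector steps.
\end{theorem}

\begin{proof}
Unless it finds an exact solution, a predictor step ends in
$\mathcal N_\Psi(\tau)$. By Lemma~\ref{lem:corr}, at most three corrector steps
then restore $\bz\in\mathcal N_\delta(\beta)$, and they leave $\bw$ unchanged.
So Lemma~\ref{lem:pred} applies in every iteration. Together with
(\ref{eq:rho}), it gives
\[
\frac{\mu^*((1-\alpha_p)\bw)}{\mu^*(\bw)}
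=\frac{(1-\alpha_p)\rho}{\rho+\alpha_pm}
\le\frac{\rho}{\rho+\alpha_p(\rho+m)}
\le1-\frac1{3\sqrt n+1}.
\]
In the first inequality, we added $\alpha_p\rho$ to the numerator and the
denominator of a fraction that is at most one. After $k$ iterations, we thus
have
\[
\bx^T\bs\le v_0\le\mu^*(\bw)\le
\mu^*(\bw^{(0)})\exp\Big(-\frac{k}{3\sqrt n+1}\Big),
\]
and the bound follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~4.13 of \cite{LCP}, where the condition
$\bz^{(0)}\in\mathcal N_\delta(\beta)$ is stated as the input requirement of
the algorithm. For the same $\beta$ and $\tau$, Lemma~4.2 of \cite{LCP} allows
$24$ corrector steps per iteration. The predictor analysis becomes short
because $\Delta x_i\Delta s_i$ and $v_i^2$ are estimated together rather than
separately. This also explains the merit function: at a point with $\delta=0$,
inequality (\ref{eq:key}) for either predictor says precisely that
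$g_i\le\mu^*(\bw)/(4(n+1))$.
\end{remark}

\section{Analysis of local convergence}\label{sec:local}

In this section $\beta\in(0,\frac13)$ is arbitrary, and we make the same
non-degeneracy assumption as \cite{LCP}.

\medskip
\textbf{Assumption.} Problem (\ref{eq:LCP}) has exactly one solution
$(\bx^*,\bs^*)$, and $\bx^*+\bs^*>\bo$.
\medskip

Let $B=\{i:x_i^*>0\}$ and $N=\{i:s_i^*>0\}$. We collect the large variables in
$\by=(\bx_B,\bs_N)$ and the small ones in $\bp=(\bs_B,\bx_N)$, so that
$\by^*>\bo$ and $\bp^*=\bo$. The block $M_{BB}$ is nonsingular, since otherwise
a small move of $\bx_B^*$ along its kernel would give a second solution. Hence
$\Delta\bs=M\Delta\bx$ is equivalent to
\[
\Delta\by=\hat M\Delta\bp,\qquad
\hat M=\begin{bmatrix}
M_{BB}^{-1}&-M_{BB}^{-1}M_{BN}\\
M_{NB}M_{BB}^{-1}&M_{NN}-M_{NB}M_{BB}^{-1}M_{BN}
\end{bmatrix}.
\]
Put $\sigma=\min_iy_i^*$ and $\kappa=\|\hat M\|_\infty$. We use only that
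$|\hat M_{ij}|\le\kappa$ for all $i,j$, so this norm may be read either as the
largest absolute entry or as the operator norm.

This change of variables and the lower bound on $\by$ in the next proof are
from \cite{Loc,LCP}. We shorten the rest by working in the $\ell_1$-norm.

\begin{lemma}\label{lem:local}
Let $(\bx,\bs)\in\mathcal F^+$ and $4\kappa\,\bx^T\bs\le\sigma^2$. Then the
solution of (\ref{eq:dir}) satisfies
\[
\|\Delta\bx\Delta\bs\|_1\le\frac{4\kappa}{\sigma^2}\,\|\ba\|_1^2 .
\]
\end{lemma}

\begin{proof}
By monotonicity, $0\le(\bx-\bx^*)^T(\bs-\bs^*)=\bx^T\bs-\bp^T\by^*$. Thus
$\sigma\|\bp\|_1\le\bx^T\bs$, and so $\kappa\|\bp\|_1\le\sigma/4$. It follows
that $\by=\by^*+\hat M\bp\ge\frac34\sigma\be$. Since
$\ba=\by\Delta\bp+\bp\Delta\by$ and
$\|\Delta\by\|_\infty\le\kappa\|\Delta\bp\|_1$, we get
\[
\|\ba\|_1\ \ge\ \Big(\frac{3\sigma}4-\kappa\|\bp\|_1\Big)\|\Delta\bp\|_1
\ \ge\ \frac\sigma2\,\|\Delta\bp\|_1 .
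\]
Finally,
$\|\Delta\bx\Delta\bs\|_1=\|\Delta\by\Delta\bp\|_1\le\kappa\|\Delta\bp\|_1^2$.
\end{proof}

\subsection{Local quadratic convergence of the AC IPA}

Let $v_0^{(k)}$ be the value of $v_0$ after $k$ iterations. This sequence is
strictly decreasing, because $\|\bd\|\le\gamma\rho$ on
$\mathcal N_\delta(\beta)$, and so (\ref{eq:test}) gives $\alpha_p>0$. The next
result implies Theorem~5.6 of \cite{LCP}, which has $12$ in place of $4$ and an
additional positive term.

\begin{theorem}\label{thm:local}
Let $4\kappa v_0^{(0)}\le\sigma^2$. Then, for $k\ge1$, the iterates of the AC
IPA satisfy
\[
v_0^{(k+1)}\ \le\
\frac{4(1-\beta)(n+1)}{\beta\,\big(v_0^{(0)}-v_0^{(k)}\big)}\,
\big(v_0^{(k)}\big)^2 .
\]
\end{theorem}

\begin{proof}
After $k$ iterations, $\bw=\theta\bw^{(0)}$ with
$\theta=v_0^{(k)}/v_0^{(0)}\in(0,1)$. We have to show that
\[
1-\alpha_p\ \le\ t:=\frac{4(n+1)\theta}{\gamma(1-\theta)} .
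\]
We may assume $t<1$. As $\gamma<\frac12$, this forces $\theta<\frac1{16}$. From
$\|\bv^{(0)}\|^2<v_0^{(0)}$ we get $\|\bv\|^2\le\theta v_0$, and hence
$(1-\theta)v_0\le(n+1)\rho$. The right-hand side $\ba=m\be-\bv^2-\bx\bs$
satisfies $\|\ba\|_1\le2\|\bv\|^2+v_0\le\frac98v_0$. By (\ref{eq:g}) and
Lemma~\ref{lem:local},
\[
G\ \le\ \|\bv\|^2+\|\Delta\bx\Delta\bs\|_1
\ \le\ \theta v_0+\frac{\|\ba\|_1^2}{v_0^{(0)}}
\ \le\ \Big(1+\frac{81}{64}\Big)\theta v_0 .
\]
Thus $\|\bg\|\le\sqrt2\,G\le4\theta v_0\le\gamma t\rho$. For
$0\le\alpha\le1-t$, equation (\ref{eq:exp}) with $\lambda=1$ now gives
\[
\|\bd(\alpha)\|\le(1-\alpha)\gamma\rho+\gamma t\rho\le2\gamma(1-\alpha)\rho .
\]
By (\ref{eq:test}), we conclude that $\alpha_p\ge1-t$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:corr} concerns $\beta=\frac14$, but the corrector stage is
finite for every $\beta\in(0,\frac13)$. Along the corrector direction,
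$\bu(\alpha)=\bu+\alpha(\eb-\bu)+\alpha^2\bg/\rho$. On $\mathcal N_\Psi(\tau)$,
the vector $\bu$ ranges over a compact subset of the open orthant, and
$G/\rho\le\zeta_0^2/4$ is bounded. Since $\sum_i(1-u_i)/u_i=\zeta_0^2$,
Taylor's formula gives $\Psi(\bz(\alpha))\le\Psi-\alpha\zeta_0^2+C\alpha^2$ for
$\alpha\in[0,\alpha_0]$, where $C,\alpha_0>0$ depend only on $n$ and $\tau$.
While $\delta>\beta$, Lemma~\ref{lem:prox}(i) gives
$\zeta_0^2\ge\beta^2/(1+\beta)$. So each corrector step lowers $\Psi\ge0$ by at
least a fixed positive amount.
\end{remark}

\section{Conclusion}

We gave an elementary proof of the complexity bound for the UTD IPA and the AC
IPA of \cite{LCP}, with no change to the algorithms or their parameters. All
three search directions were handled by the discriminant inequality
(\ref{eq:key}). The complexity proof uses monotonicity only to solve the linear
system and to get the sign of $\Delta\bx^T\Delta\bs$. It shows in addition
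that, for $\beta=\frac14$, an iteration requires at most four linear systems.
One further $\ell_1$-estimate gave the local quadratic convergence of the AC
IPA.

\end{document}
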